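# LIMITS OF CHANGE CURVE ESTIMATION FROM THRESHOLDED WAVELET COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fast way to estimate a jump or sharp cusp curve is to threshold the discrete wavelet coefficients of a noisy image and fit a curve to those that survive. This paper studies how far the fitting step can be improved. The noise is white with level $\sigma/n$, the singularity has a known profile of order $\alpha<1/2$, and the curve is the graph of a function of Hölder smoothness $\beta>1$. Let $s_n\asymp(\sqrt{\log n}/n)^{1/(1+\alpha)}$, which is Wang's (1998) rate up to a logarithmic factor. For cusps and compactly supported $C^1$ wavelets, the minimax Hausdorff rate based on the surviving coefficients is exactly $s_n^{3\beta/(2\beta+1)}$. Jumps behave differently. If rows and columns use the same rapidly decaying $C^1$ orthonormal wavelet, edges near the diagonal prevent any rate faster than $s_n^{7\beta/(6\beta+1)}$. That rate is attained with Meyer wavelets. With two suitably different Meyer wavelets, the minimax rate improves to $s_n^{3\beta/(2\beta+1)}$.

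KEY WORDS: Edge estimation; Hard thresholding; Minimax lower bound; Sharp cusp curve; Singular information; White noise model.

## 1. INTRODUCTION

Consider a function $f$ on the plane, observed through

$$Z(dx,dy)=f(x,y)\,dx\,dy+\epsilon\,W(dx,dy),\qquad \epsilon=\sigma/n,\quad n=2^J, \tag{1}$$

where $W$ is Gaussian white noise and $\sigma$ is known. The function has the form

$$f(x,y)=g(x,y)+a(x,y)\,\kappa\{y-\theta(x)\}, \tag{2}$$

with unknown background $g$, contrast $a$ and curve $\theta$. The profile $\kappa$ is known. For a jump, $\alpha=0$ and $\kappa(t)=1\{t>0\}$. For a sharp cusp, $0<\alpha<1/2$ and $\kappa(t)=\kappa_+t_+^\alpha+\kappa_-t_-^\alpha$, with $\kappa_+,\kappa_-$ not both zero. We wish to recover the graph of $\theta$ over $[0,1]$.

Wang (1998) estimated such curves by comparing a wavelet transformation with the threshold $C_n$ below. Up to a logarithmic factor he obtained the Hausdorff rate $s_n$, where

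$$C_n=2\epsilon(\log n)^{1/2},\qquad s_n=C_n^{1/(1+\alpha)}. \tag{3}$$

His data lie on an $n\times n$ grid, and (1) is the usual idealization of that model. The fast version of his method, which he used in the examples, computes the discrete wavelet transformation, keeps the coefficients above $C_n$, and smooths their locations. We ask what the best possible replacement for this last step can achieve when $\theta$ has smoothness $\beta>1$.

Much is known when all the data may be used. Korostelev and Tsybakov (1993) developed the minimax theory for jump curves. The optimal squared error for a two-valued image is of order $\epsilon^{2\beta/(\beta+1)}$. Wedgelets (Donoho 1999), curvelets (Candès and Donoho 2002) and neural networks (Kim and Ohn 2026) nearly attain this rate in various settings. Raimondo (1998) gave minimax rates for cusps in one dimension. Wavelet thresholding has squared error of order $\epsilon$, up to logarithms, however smooth the edge is (see Cuvelle-Magar and Mallat 2025, sec. 2), and Imaizumi and Fukumizu (2020) proved a lower bound for wavelet series estimates. These negative results concern particular reconstructions, so they do not limit what further processing can do. Durand and Froment (2003) proposed such processing by total variation minimization, and Cohen, Mula and Somacal (2024) recovered smooth interfaces to high order from local averages. To our knowledge, minimax rates based on the surviving noisy coefficients have not been determined.

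We obtain the following rates, with no logarithmic gap. The wavelets are orthonormal, $C^1$ and rapidly decaying.

| Singularity | Wavelets for the two axes | Minimax rate |
|---|---|---|
| Cusp, $0<\alpha<1/2$ | Any with compact support | $s_n^{3\beta/(2\beta+1)}$ |
| Jump | The same wavelet | No faster than $s_n^{7\beta/(6\beta+1)}$ |
| Jump | The same Meyer wavelet | $s_n^{7\beta/(6\beta+1)}$ |
| Jump | Two ordered Meyer wavelets (Section 2) | $s_n^{3\beta/(2\beta+1)}$ |

Thus the surviving coefficients can locate a smooth curve polynomially better than $s_n$. The slower rate for jumps comes from orthonormality itself. For an edge on the diagonal, every coefficient that responds to first order to a displacement of the edge has mean zero, and so is discarded.

Section 2 fixes the wavelet notation, and Section 3 states the lower and upper bounds. Section 4 explains the diagonal effect and treats image restoration. Section 5 discusses the scope of the results. All proofs are in the Appendix.

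## 2. WAVELETS

Let $(\phi_1,\psi_1)$ and $(\phi_2,\psi_2)$ be real orthonormal pairs of scaling function and wavelet, with $\int\phi_i=1$. Throughout, these functions are $C^1$, and they and their derivatives decay faster than every power. Then $\int\psi_i(y)\,dy=\int y\psi_i(y)\,dy=0$ (Daubechies 1992, sec. 5.5). Daubechies wavelets with at least three vanishing moments qualify, including the one in Wang's simulations. Put

$$\Psi^h=\phi_1(x)\psi_2(y),\qquad \Psi^v=\psi_1(x)\phi_2(y),\qquad \Psi^d=\psi_1(x)\psi_2(y).$$

For $I=(\gamma,j,k_1,k_2)$, with $\gamma\in\{h,v,d\}$, $j\ge0$ and $k_1,k_2\in\mathbb Z$, let

$$\Psi_I(x,y)=2^j\Psi^\gamma(2^jx-k_1,\,2^jy-k_2).$$

The scale of $I$ is $\tau=2^{-j}$. We call the basis *standard* if the two pairs coincide.

Let $\mathcal I_n$ be the set of indices with $j<J$ and $0\le k_1,k_2<2^j$, and define

$$\mu_I(f)=\int f\Psi_I,\qquad w_I=\int\Psi_I\,dZ,\qquad Y_I=w_I\,1\{|w_I|>C_n\}.$$

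The $w_I$ are independent $N(\mu_I(f),\epsilon^2)$ variables. The retained data are $Y=(Y_I)_{I\in\mathcal I_n}$.

A *Meyer pair* (Daubechies 1992, secs. 4.2 and 5.2) is specified through $\hat\phi(\xi)=\int\phi(x)e^{-i\xi x}dx$. This function is even, $C^\infty$ and nonincreasing on $[0,\infty)$. It equals 1 on $[0,2\pi/3]$, vanishes beyond $4\pi/3$, and satisfies $\hat\phi(\pi-v)^2+\hat\phi(\pi+v)^2=1$ for $|v|\le\pi$. The wavelet is

$$\psi(y)=\frac1\pi\int_0^\infty\hat\phi(\xi/2)\,\hat\phi(2\pi-\xi)\cos\{\xi(y-1/2)\}\,d\xi. \tag{4}$$

We call two Meyer pairs *ordered* if $\phi_1\ne\phi_2$ and $\hat\phi_1\le\hat\phi_2$ on $[\pi,\infty)$. An example is $\hat\phi_1(\pi+v)=\hat\phi_2(\pi+2v)$ for $|v|\le\pi/3$.

## 3. CHANGE CURVE ESTIMATION FROM THE RETAINED COEFFICIENTS

Fix $0\le\alpha<1/2$ and $\beta>1$, and put $p=\lceil\beta\rceil-1$. Let $\mathcal F$ consist of the functions (2) that satisfy the following.

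(F1) $\theta$ maps $\mathbb R$ to $[1/4,3/4]$, its first $p$ derivatives are bounded by $L$, and $|\theta^{(p)}(x)-\theta^{(p)}(x')|\le L|x-x'|^{\beta-p}$.

(F2) $1/L\le a\le L$, and $a$ is Lipschitz with constant $L$.

(F3) $g$ is $C^1$, $|g|\le L$, $|\nabla g|\le L$, and $|\nabla g(z)-\nabla g(z')|\le L|z-z'|^\alpha$.

The class should contain a piece of the diagonal. Fix a $C^\infty$ function $\bar\theta:\mathbb R\to[1/4,3/4]$ that equals $x$ on $[1/3,2/3]$ and is locally constant outside $[0,1]$. We assume that $L\ge1$ is so large that $\bar\theta$ satisfies (F1) with $L/2$.

Let $\Gamma_\theta$ be the graph of $\theta$ over $[0,1]$ and $d_H$ the Hausdorff distance. Define

$$\mathcal R_n=\inf_{\hat\Gamma}\sup_{f\in\mathcal F}E_f\,d_H(\hat\Gamma,\Gamma_\theta),$$

where $\hat\Gamma$ ranges over all estimates based on $Y$ whose values are nonempty compact sets. Finally put

$$\nu_r=\frac{(2r+1)\beta}{2r\beta+1},\qquad\text{so that}\qquad 1<\nu_3=\frac{7\beta}{6\beta+1}<\nu_1=\frac{3\beta}{2\beta+1}.$$

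Positive constants $c,K$ may depend on $\kappa,\beta,L,\sigma$ and the wavelets. All bounds are for sufficiently large $n$.

### 3.1 Lower Bounds

**Theorem 1.** *The following bounds hold, even if it is known that $g=0$ and $a=1$.*

*(1) For every basis of Section 2, $\mathcal R_n\ge c\,s_n^{\nu_1}$.*

*(2) If $\alpha=0$ and the basis is standard, $\mathcal R_n\ge c\,s_n^{\nu_3}$.*

The proof is unchanged if $Y$ also contains the thresholded coefficients of all levels $j\ge J$ and the unthresholded scaling coefficient of level 0. So the bounds come from the threshold and do not depend on truncating the levels.

Wang's statistics depend on the coefficients through their absolute values. The next theorem covers every use of those values, with any threshold or with none.

**Theorem 2.** *Suppose the estimate may use $(|w_I|)_{I\in\mathcal I_n}$ as well as $Y$. Then both parts of Theorem 1 hold with $n^{-1/(1+\alpha)}$ in place of $s_n$.*

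### 3.2 An Estimate That Attains the Bounds

At fine scales the curve resembles a line $y=u+mx$, whose coefficients are

$$G_I(m,u)=\iint\kappa(y-u-mx)\,\Psi_I(x,y)\,dx\,dy.$$

We need the nonzero coefficients to reveal a displacement of the line.

**Condition $N_r$.** *For every $(m_0,u_0)\in\mathbb R^2$ there are a neighborhood $U$, a finite index set $A$, and a linear combination $F=\sum_{I\in A}c_IG_I$, such that $G_I(m_0,u_0)\ne0$ for all $I\in A$ and*

$$F(m,u')-F(m,u)\ge(u'-u)^r\quad\text{whenever }u<u'\text{ and }(m,u),(m,u')\in U. \tag{5}$$

Assume $N_r$, and let $Q=[-L-1,L+1]\times[0,1]$. The $G_I$ are continuous (Lemma A.1). By compactness there are a constant $c_0>0$ and a map $z\mapsto(A_z,F_z)$ on $Q$, taking finitely many values, with the following property. On the square with center $z$ and half-side $2c_0$, the function $F_z=\sum_{I\in A_z}c_{z,I}G_I$ satisfies (5), and $|G_I|\ge c_0$ for all $I\in A_z$.

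For a dyadic scale $S$ and a point $P\in S\mathbb Z^2$, let $I[S,P]$ be the index of the wavelet $S^{-1}\Psi_I\{(\cdot-P)/S\}$. Take the dyadic $S\in[Ds_n,2Ds_n)$, where $D$ is a large constant.

Let $\mathcal B$ be a block of $N$ consecutive points of $S\mathbb Z\cap[0,1]$. Let $q(x)=\sum_{i=0}^pq_i(x-\min\mathcal B)^i$ be a trial curve, with $q_i\in n^{-2}\mathbb Z$ and $|q_i|\le L+1$. For $x\in\mathcal B$ put

$$y_x=S\lfloor q(x)/S\rfloor,\qquad P_x=(x,y_x),\qquad z_x=\big(q'(x),\,\{q(x)-y_x\}/S\big).$$

Define a linear form on coefficient vectors $X$ by

$$\Lambda_{\mathcal B,q}(X)=\sum_{x\in\mathcal B}\ \sum_{I\in A_{z_x}}c_{z_x,I}\,X_{I[S,P_x]}.$$

We use only the pairs $(\mathcal B,q)$ for which all $z_x$ lie in $Q$ and all the indices lie in $\mathcal I_n$.

Accept a candidate $\tilde f\in\mathcal F$ if

$$\max_{I\in\mathcal I_n}|Y_I-\mu_I(\tilde f)|<3C_n \tag{6}$$

and if, for every form that involves only indices with $Y_I\neq0$,

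$$|\Lambda_{\mathcal B,q}\{Y-\mu(\tilde f)\}|<K_0\,C_nN^{1/2}. \tag{7}$$

Fix a sequence in $\mathcal F$ whose coefficient vectors are dense in $\mu(\mathcal F)\subset\mathbb R^{\mathcal I_n}$. Let $\hat\theta$ be the curve of its first accepted member, or $1/2$ if there is none. Defining an estimate by simultaneous bounds on sums of residuals is a familiar device (see Davies and Kovac 2001).

**Theorem 3.** *Suppose $N_r$ holds, with $r=1$ or $3$. For sufficiently large constants $D$ and $K_0$,*

$$\sup_{f\in\mathcal F}E_f\max_{0\le x\le1}|\hat\theta(x)-\theta(x)|\le K\,s_n^{\nu_r}.$$

Verifying the condition gives the exact rates.

**Theorem 4.**

*(1) If $0<\alpha<1/2$ and both pairs are compactly supported, then $\mathcal R_n\asymp s_n^{3\beta/(2\beta+1)}$.*

*(2) If $\alpha=0$ and the basis is a standard Meyer basis, then $\mathcal R_n\asymp s_n^{7\beta/(6\beta+1)}$.*

*(3) If $\alpha=0$ and the two pairs are ordered Meyer pairs, then $\mathcal R_n\asymp s_n^{3\beta/(2\beta+1)}$.*

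By Theorem 1, the rate in part (2) is the best among all standard bases of Section 2. The rates in parts (1) and (3) are the best among all bases of that section.

## 4. EXAMPLES

### 4.1 An Edge Along the Diagonal

Here is an informal account of the exponents. Take a standard basis and the image $1\{y>x+t\}$. The derivative of its $I$th coefficient at $t=0$ is $-\int\Psi_I(x,x)\,dx$. This integral is the inner product of two members of a one-dimensional orthonormal system, so it vanishes unless $I=(d,j,k,k)$. Equivalently, the identity operator is diagonal in the representation of Beylkin, Coifman and Rokhlin (1991).

For $I=(d,j,k,k)$, the wavelet is symmetric in $x$ and $y$ and has integral zero. Its integral over $\{y>x\}$ is therefore zero, and thresholding removes the coefficient.

The other coefficients at scale $\tau$ distinguish $t$ from $-t$ only by $O(t^3/\tau^2)$. A bump of height $\delta$ has length $\ell=\delta^{1/\beta}$ and affects about $\ell/s_n$ retained coefficients at the finest useful scale. Detection among many possible locations requires

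$$(\ell/s_n)(\delta^3/s_n^2)^2\gtrsim\epsilon^2\log n\asymp s_n^2,$$

which gives $\delta\gtrsim s_n^{\nu_3}$. A first order response gives $\nu_1$ in the same way. Slow recovery of a sign is a known feature of parametric models with singular information (Rotnitzky, Cox, Bottai and Robins 2000).

### 4.2 Restoration of a Thresholded Image

Let $\mathcal M_n$ be the minimax value of $E\int_{[0,1]^2}(\hat f-f)^2$ over the images $f=1\{y>\theta(x)\}$ satisfying (F1), when $\hat f$ is based on $Y$.

**Corollary 1.** *For every basis of Section 2, $\mathcal M_n\ge cn^{-\nu_1}$. For every standard basis, $\mathcal M_n\ge cn^{-\nu_3}$. These bounds are attained within a factor $K(\log n)^{3/4}$ by ordered Meyer pairs and by a standard Meyer basis, respectively.*

The remark after Theorem 1 applies to these lower bounds too, so they limit every method of processing a thresholded image. For $\beta=2$, ignoring logarithms, the comparison is as follows.

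| Method | Squared error |
|---|---|
| Thresholding and inversion (known) | $\epsilon$ |
| Best use of $Y$, standard Meyer basis | $\epsilon^{14/13}$ |
| Best use of $Y$, ordered Meyer pairs | $\epsilon^{6/5}$ |
| Best use of all of $Z$ (known) | $\epsilon^{4/3}$ |

## 5. CONCLUSIONS AND DISCUSSION

In the three settings of Theorem 4, better fitting improves the threshold method by a power of $n$, and that power is determined exactly. For jumps it depends on whether rows and columns use the same wavelet.

The results concern model (1), one smooth graph, and a known profile with $\alpha<1/2$. They do not conflict with Wang's near-optimality claim, which concerns Lipschitz jump curves and point samples on a grid. With point samples, a jump cannot be located uniformly below the grid spacing. The lower bounds concern the discrete orthonormal transformation and do not cover the continuously translated and rotated one in Wang's theorems.

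Two questions remain open. For jumps and Daubechies wavelets the lower bound $s_n^{\nu_3}$ is proved, but we have not verified $N_3$, so the matching upper bound is conditional in that case. Also, our estimate uses $\beta$ and $L$, and we give no fast algorithm for it.

## APPENDIX: PROOFS

### Proofs of Lemmas

Write $\Psi^\gamma(x,y)=\chi(x)\omega(y)$, $\beta_*=\min(\beta,2)$, and $f_\theta(x,y)=\kappa\{y-\theta(x)\}$. Since $|\kappa(t)-\kappa(t')|\le K|t-t'|^\alpha$ and $\int\Psi_I=0$, (F1) gives

$$|\mu_I(f_\theta)|\le K\tau^{1+\alpha}. \tag{A.1}$$

The first four lemmas concern straight lines and approximation by them.

**Lemma A.1.** *The function $\Omega(t)=\int\kappa(y-t)\omega(y)\,dy$ is $C^1$, with $|\Omega'(t)|\le K(1+|t|)^{\alpha-1}$. Each $G_I$ is $C^1$ with bounded gradient, and $G_I(m,u)\to0$ as $|u|\to\infty$, uniformly for bounded $m$.*

*Proof.* If $\alpha=0$, then $\Omega'=-\omega$. Otherwise $\Omega'(t)=-\int\kappa'(y)\omega(y+t)\,dy$, where $|\kappa'(y)|\le K|y|^{\alpha-1}$. This integral is bounded and continuous, and splitting it at $|y|=|t|/2$ gives the decay. The assertion on the gradient follows from

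$$G_I(m,u)=2^{-j(1+\alpha)}\int\chi(x)\,\Omega\{2^ju+m(x+k_1)-k_2\}\,dx. \tag{A.2}$$

For the limit, subtract the constant $\kappa(-u)$ from $\kappa(y-u-mx)$ in the definition of $G_I$ and use dominated convergence. $\square$

**Lemma A.2.** *Fix $I$. Let $f\in\mathcal F$, let $S\le1$ be dyadic, and let $P=(x_0,y_0)\in S\mathbb Z^2\cap[0,1]^2$. With $m=\theta'(x_0)$ and $u=\{\theta(x_0)-y_0\}/S$,*

$$\big|S^{-1-\alpha}\mu_{I[S,P]}(f)-a(P)G_I(m,u)\big|\le K_I\{S^{\beta_*-1}+S(1+|u|)^\alpha\}.$$

*Proof.* The wavelet annihilates affine functions, so $g$ contributes $O(S)$ to the normalized coefficient. The rest is

$$\iint a\{P+S(x,y)\}\,\kappa\{y-\vartheta(x)\}\,\Psi_I(x,y)\,dx\,dy,\qquad \vartheta(x)=\frac{\theta(x_0+Sx)-y_0}{S}.$$

Because $|\vartheta(x)|\le|u|+L|x|$, replacing $a$ by $a(P)$ costs at most $K_IS(1+|u|)^\alpha$. Next, $|\vartheta(x)-u-mx|\le LS^{\beta_*-1}|x|^{\beta_*}$. Integrating first in $y$ and using the boundedness of $\Omega'$, we see that replacing $\vartheta(x)$ by $u+mx$ costs at most $K_IS^{\beta_*-1}$. $\square$

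Call $(m,u)$ *regular* if $G_I\,\partial_uG_I\ne0$ there for some $I$. At a regular point, a multiple of this $G_I$ meets the requirements of both $N_1$ and $N_3$.

**Lemma A.3.** *If $\alpha>0$ and both pairs are compactly supported, every point is regular.*

*Proof.* Let $i$ be the least integer with $M_i=\int y^i\psi_2(y)\,dy\ne0$. It exists because $\psi_2$ is nonzero and compactly supported. Take $I=(h,0,0,k_2)$ and $t=k_2-u$. Let $k_2\to+\infty$ if $\kappa_+\ne0$, and $k_2\to-\infty$ otherwise. Taylor expansion of $\kappa(t+y-mx)$ and $\kappa'(t+y-mx)$ in $y$ gives

$$G_I=\frac{M_i}{i!}\kappa^{(i)}(t)\{1+O(|t|^{-1})\},\qquad \partial_uG_I=-\frac{M_i}{i!}\kappa^{(i+1)}(t)\{1+O(|t|^{-1})\}.$$

Both are eventually nonzero, since $\alpha$ is not an integer. $\square$

**Lemma A.4.** *Let $\alpha=0$. Ordered Meyer pairs satisfy $N_1$, and a standard Meyer basis satisfies $N_3$.*

*Proof.* For $I=(h,j,k_1,k_2)$, (4) and (A.2) give

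$$G_I(m,u)=-2^{-j}\,T_m(2^ju+mk_1-k_2-1/2), \tag{A.3}$$

where

$$T_m(t)=\frac1\pi\int_0^\infty V_m(\xi)\frac{\sin\xi t}{\xi}\,d\xi,\qquad V_m(\xi)=\hat\phi_1(m\xi)\,\hat\phi_2(\xi/2)\,\hat\phi_2(2\pi-\xi).$$

The function $T_m(t)$ is smooth in $(m,t)$. Call $t$ *good* if $T_m(t)T_m'(t)\ne0$. A point is regular if some argument in (A.3) is good.

Let $|m|\le1$. Then $V_m\ge0$ and $V_m(\pi)>0$. Also $V_m$ vanishes outside $[2\pi/3,8\pi/3]$ and wherever $|m|\xi\ge4\pi/3$. Hence

$$t\text{ is good if }0<|t|\le\max(1/6,|m|/3), \tag{A.4}$$

because then $\xi|t|\le4\pi/9<\pi/2$ on the support of $V_m$. We also have

$$T_m(1/2)>0. \tag{A.5}$$

Indeed, the interval $[2\pi/3,4\pi/3]$ contributes a positive amount. On $[4\pi/3,8\pi/3]$, the function $V_m(\xi)/\xi$ is nonincreasing and $\sin(\xi/2)$ is odd about $2\pi$, so that contribution is nonnegative.

*Case 1: $|m|\le1$ and $u$ is not a dyadic rational.* Let $d_j\in(0,1/2)$ be the distance from $2^ju$ to $\mathbb Z$. If $d_j\le1/4$, then $d_{j+1}=2d_j$. If $1/4<d_j<1/3$, then $d_{j+1}=1-2d_j>1/3$. Thus some $d_j$ lies in $[1/3,1/2)$. With $k_1=0$ we obtain an argument with $0<|t|\le1/6$, which is good.

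In Cases 2–4, $u$ is dyadic and we choose $j$ with $2^ju\in\mathbb Z$. Every element of $1/2+\mathbb Z+m\mathbb Z$ is then an argument in (A.3).

*Case 2: $|m|\le1/2$.* We have $\pi T_m'(1/2)=\int V_m(\xi)\cos(\xi/2)\,d\xi$. On $[2\pi/3,4\pi/3]$, $V_m(\xi)=\hat\phi_2(2\pi-\xi)$ is nondecreasing and $\cos(\xi/2)$ is odd about $\pi$, so this part is nonpositive. The remaining part is strictly negative, since $\cos(\xi/2)<0$ there and $V_m(4\pi/3)=1$. By (A.5), $1/2$ is good.

*Case 3: $1/2<|m|<1$.* Put $d=1-|m|$. The least positive element of $1/2+d\mathbb Z$ is at most $\min(d,1/2-d)\le(1-d)/3$. It is good by (A.4).

*Case 4: $|m|=1$.* Now $V_m$ is supported in $[2\pi/3,4\pi/3]$, where $V_m(\pi+v)=\hat\phi_1(\pi+v)\hat\phi_2(\pi-v)$. So

$$\pi T_m'(1/2)=\int_0^{\pi/3}\{V_m(\pi-v)-V_m(\pi+v)\}\sin(v/2)\,dv.$$

For ordered pairs, $\hat\phi_1(\pi+v)\le\hat\phi_2(\pi+v)$ and $\hat\phi_2(\pi-v)\le\hat\phi_1(\pi-v)$, both strictly on some interval. The integral is then positive, and $1/2$ is good.

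For a standard basis, $V_m$ is symmetric about $\pi$, and

$$\pi T_m'''(1/2)=\int_0^{\pi/3}V_m(\pi+v)\{(\pi+v)^2-(\pi-v)^2\}\sin(v/2)\,dv>0.$$

Denote the point by $(m_0,u_0)$ and take $I_i=(h,\,j+i,\,0,\,2^{j+i}u_0-1)$ for $i=0,1,2$. By (A.5), $G_{I_i}(m_0,u_0)\ne0$. Let $F=-2G_{I_0}+3G_{I_1}-G_{I_2}$ and $v=2^j(u-u_0)$. Uniformly for $m$ near $m_0$,

$$\partial_uF=2T_m'(\tfrac12+v)-3T_m'(\tfrac12+2v)+T_m'(\tfrac12+4v)=3T_m'''(\tfrac12)v^2+O(|v|^3).$$

The constant and linear terms cancel for every $m$. Hence $\partial_uF\ge c(u-u_0)^2$ in a square about $(m_0,u_0)$. Since $\int_u^{u'}(t-u_0)^2dt\ge(u'-u)^3/12$, a multiple of $F$ satisfies (5).

*Case 5: $|m|>1$.* Exchange the axes and use $\Psi^v$. The line becomes $x=-u/m+y/m$, and passing to the complementary half-plane only changes the signs of the coefficients. Cases 1–3 hold for any two Meyer pairs, so the point is regular. $\square$

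We turn to the lower bounds. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H^2$ is subadditive over products and that $H$ bounds the total variation distance.

For $w\sim N(\mu,\epsilon^2)$, let $P_\mu$ be the law of $w1\{|w|>C_n\}$, and let $P_\mu^*$ be the joint law of this variable and $|w|$. In either family, both $H^2$ and the Kullback–Leibler divergence between two laws are at most $(\mu-\mu')^2/(2\epsilon^2)$. Small means carry much less information.

**Lemma A.5.** *If $|\mu|,|\mu'|\le C_n/4$, then*

$$H^2(P_\mu,P_{\mu'})\le Kn^{-11/10}(\mu-\mu')^2/\epsilon^2,$$

$$H^2(P^*_\mu,P^*_{\mu'})\le K\{n^{-11/10}+(\mu^2+\mu'^2)/\epsilon^2\}(\mu-\mu')^2/\epsilon^2,$$

$$H^2(P^*_\mu,P^*_{-\mu})\le Kn^{-11/10}.$$

*Proof.* Write $v=w/\epsilon=t+\xi$, with $t=\mu/\epsilon$ and $\xi$ standard normal. On the event $A=\{|w|>C_n\}$ we have $|\xi|>\frac32(\log n)^{1/2}$. Therefore

$$E\{(1+\xi^2)1_A\}\le K(\log n)^{1/2}n^{-9/8}\le Kn^{-11/10}.$$

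On $A$ the score for $t$ is $\xi$ in both families. Off $A$ it is $-E(\xi1_A)/\Pr(A^c)$ in the first family and $v\tanh(tv)-t$ in the second. The last expression is at most $|t|(1+v^2)$ in absolute value, and the Fisher information never exceeds 1. So the two informations are at most $Kn^{-11/10}$ and $K(n^{-11/10}+t^2)$.

The first two bounds follow because $H^2$ is at most $(t-t')^2/4$ times the largest information between $t$ and $t'$. The third holds because $P^*_\mu$ and $P^*_{-\mu}$ agree off $A$. $\square$

Let $r=1$, or let $r=3$ with $\alpha=0$ and a standard basis. Let $s$ be either $s_n$ or $n^{-1/(1+\alpha)}$, and put

$$\delta=s^{\nu_r},\qquad \ell=\delta^{1/\beta}.\qquad\text{Then}\quad\ell\delta^{2r}=s^{2r+1},\quad\delta=o(s),\quad s=o(\ell). \tag{A.6}$$

Fix $B\in C_c^\infty(-1,1)$ with $0\le B\le1=B(0)$. Choose $M\asymp1/\ell$ bumps $b_i(x)=\eta\delta B\{(x-x_i)/\ell\}$ with disjoint supports in $[2/5,3/5]$. For a small constant $\eta\le1$, all the curves

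$$\bar\theta+\sum_{i=1}^M\zeta_ib_i,\qquad\zeta_i\in\{-1,0,1\},$$

satisfy (F1). Below, $K$ does not depend on $\eta$.

Call two of these curves *neighbors* if they differ only by reversing one nonzero sign. Write $b$ for the corresponding bump and $\Delta_I$ for the difference of the coefficients of the two functions $f_\theta$.

**Lemma A.6.** *For neighbors, $\sum_I\Delta_I^2\le K\delta^{1+2\alpha}$. The sum over indices of scale $\tau$ is at most $K\eta^2\ell\delta^2\tau^{2\alpha-1}$.*

*Proof.* Since $\alpha<1/2$, homogeneity gives $\int\{\kappa(y-t)-\kappa(y)\}^2dy\le K|t|^{1+2\alpha}$. The first claim follows by Bessel's inequality.

For the second, denote the curves by $\theta$ and $\tilde\theta$ and fix $\gamma$. Then $\Delta_I=\int\tau^{-1/2}\chi(x/\tau-k_1)\,e_{k_2}(x)\,dx$, where

$$e_{k_2}(x)=\tau^{\alpha+1/2}\big[\Omega\{\theta(x)/\tau-k_2\}-\Omega\{\tilde\theta(x)/\tau-k_2\}\big].$$

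Lemma A.1 and $\alpha<1/2$ give $\sup_t\sum_k\Omega'(t-k)^2<\infty$. By Cauchy–Schwarz, $\sum_ke_k(x)^2\le K\tau^{2\alpha-1}b(x)^2$. Apply Bessel's inequality in $k_1$ and integrate over $x$. $\square$

When $r=3$, let $\mathcal E$ be the set of indices $(d,j,k,k)$ with $\tau\le\ell$ and $b(k\tau)\ne0$. When $r=1$, let $\mathcal E$ be empty. For $r=3$ define

$$D_I^\pm=\int\!\int_0^{b(x)}\Psi_I(x,x\pm t)\,dt\,dx,$$

so that $|\Delta_I|=|D_I^++D_I^-|$.

**Lemma A.7.** *Let $r=3$ and $\tau_0\ge\delta$. Then*

*(1)* $\displaystyle\sum_{I\notin\mathcal E,\ \tau\ge\tau_0}\Delta_I^2\le K\eta^2(\delta^2+\ell\delta^6\tau_0^{-5})$;

*(2)* $\displaystyle\sum_{I\in\mathcal E,\ \tau\ge\tau_0}(D_I^+-D_I^-)^2\le K\eta^2\delta^2$;

*(3) for $I\in\mathcal E$, $|\mu_I(f_{\bar\theta})|\le K\delta^2$, and $|\mu_I(f_\theta)|\le K\delta$ whenever $\|\theta-\bar\theta\|_\infty\le\delta$.*

*Proof.* At scale $\tau$ we have $\sum_I|\Psi_I|\le K/\tau$, so $\sum_I\Delta_I^2\le K(\eta\ell\delta/\tau)^2$. The scales $\tau>\ell$ therefore contribute at most $K\eta^2\delta^2$ in total.

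Now let $\delta\le\tau\le\ell$ and put $R^\gamma(t)=\int\chi(z)\omega(z+t)\,dz$. This function is $C^2$, with rapidly decaying second derivative $-\int\chi'(z)\omega'(z+t)\,dz$. Substitute $x=\tau(k_1+z)$ and replace $b(x)$ by $b(k_1\tau)$. This gives

$$D_I^\pm=\int_0^{b(k_1\tau)}R^\gamma(k_1-k_2\pm t/\tau)\,dt+e_I^\pm, \tag{A.7}$$

where, because $|t|/\tau\le1$ and the wavelets decay rapidly,

$$|e_I^\pm|\le\frac K{1+|k_1-k_2|}\int\frac{|b(k_1\tau+\tau z)-b(k_1\tau)|}{(1+|z|)^3}\,dz.$$

For each $z$, the numerator is at most $K\eta\delta\tau|z|/\ell$ and is nonzero for at most $K\ell/\tau$ values of $k_1$. Minkowski's inequality gives $\sum_I(e_I^\pm)^2\le K\eta^2\delta^2\tau/\ell$ at scale $\tau$. The total over $\tau\le\ell$ is at most $K\eta^2\delta^2$.

The sum of the two main terms in (A.7) is

$$\int_{-b(k_1\tau)}^{b(k_1\tau)}R^\gamma(k_1-k_2+t/\tau)\,dt.$$

It is zero if $b(k_1\tau)=0$. Otherwise, for $I\notin\mathcal E$, orthonormality gives $R^\gamma(k_1-k_2)=0$. The linear Taylor term integrates to zero. So the integral is at most $K(\eta\delta)^3\tau^{-2}(1+|k_1-k_2|)^{-1}$ in absolute value. The squares sum to at most $K\eta^6\ell\delta^6\tau^{-5}$ at scale $\tau$, and summing over $\tau\ge\tau_0$ proves (1).

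For $I\in\mathcal E$ the two main terms are equal, because $R^d$ is even. This proves (2).

Finally let $I=(d,j,k,k)\in\mathcal E$. By symmetry, $\iint_{y>x}\Psi_I=\frac12\iint\Psi_I=0$. Hence

$$|\mu_I(f_\theta)|\le K\int|\theta(x)-x|\,\tau^{-1}|\psi_1(x/\tau-k)|\,dx.$$

Since $k\tau\in[2/5,3/5]$, we have $|\bar\theta(x)-x|\le K|x-k\tau|^{2\beta}$ for all $x$. The right side is thus at most $K(\|\theta-\bar\theta\|_\infty+\tau^{2\beta})$. As $\tau^{2\beta}\le\delta^2$, (3) follows. $\square$

### Proofs of Theorems 1–4 and Corollary 1

Fix $c_1\in(0,1]$. For neighbors, (A.6) together with Lemma A.6 when $r=1$, or Lemma A.7(1) when $r=3$, gives

$$\sum_{I\notin\mathcal E,\ \tau\ge c_1s}\Delta_I^2\le K\eta^2s^{2+2\alpha}, \tag{A.8}$$

with $K$ depending on $c_1$. Since $\delta\le s_n$ and $s_n\ge1/n$, Lemma A.6 also gives

$$n^{-11/10}\epsilon^{-2}\sum_I\Delta_I^2\le Kn^{-11/10}\epsilon^{-2}C_n^2/s_n\le Kn^{-1/10}\log n\to0. \tag{A.9}$$

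*Proof of Theorem 1.* Take $s=s_n$, with $r=1$ for part (1) and $r=3$ for part (2). Put $\theta_0=\bar\theta+\sum_ib_i$ and $\theta_i=\theta_0-2b_i$. Let $\Pi_i$ be the law of $Y$ under $f_{\theta_i}$. The curves are uniformly Lipschitz, so their graphs are at mutual Hausdorff distance at least $c\eta\delta$.

For the neighbors $\theta_0$ and $\theta_i$, let $\mathcal S_i$ consist of $\mathcal E$ and all indices with $\tau<c_1s$. By (A.1) and Lemma A.7(3), we can fix $c_1$, independently of $\eta$, so that on $\mathcal S_i$ both means are at most $C_n/4$ in absolute value.

Form the product law $\Pi_i'$ from $\Pi_i$ by replacing its factors in $\mathcal S_i$ with those of $\Pi_0$. Lemma A.5 and (A.9) give $\max_iH(\Pi_i,\Pi_i')\to0$. By (A.8), and since $\log M\asymp\log n$,

$$\mathrm{KL}(\Pi_i',\Pi_0)\le K\eta^2C_n^2/\epsilon^2=4K\eta^2\log n\le\tfrac1{10}\log M$$

for small $\eta$.

By Fano's inequality, every rule for identifying $i$ from $\Pi_i'$, $1\le i\le M$, has average error probability at least $9/10-\log2/\log M$. Under the laws $\Pi_i$ the average error probability therefore exceeds $1/2$. Apply this to the rule that selects the graph nearest to $\hat\Gamma$. It follows that $\mathcal R_n\ge c\delta$. $\square$

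*Proof of Theorem 2.* Take $s=n^{-1/(1+\alpha)}$, $c_1=1$, and the neighbors $\bar\theta\pm b$, with means $\mu_I^\pm$. We show that the squared Hellinger distance between the two laws of the enlarged data is at most $K\eta^2+o(1)$. For small $\eta$ their total variation distance is then at most $1/2$, and the two-point bound gives risk at least $c\delta$.

The indices in (A.8) contribute at most $K\eta^2$.

If $r=1$, the remaining indices have $\tau<s$. By (A.1), $|\mu_I^\pm|\le K\epsilon(\tau/s)^{1+\alpha}\le C_n/4$. By Lemmas A.5 and A.6 and (A.9), they contribute at most

$$K\eta^2\epsilon^{-2}\ell\delta^2\sum_{\tau<s}\tau^{2\alpha-1}(\tau/s)^{2+2\alpha}+o(1)\le K\eta^2+o(1).$$

If $r=3$, every index in $\mathcal I_n$ has $\tau>s=1/n$. Only the indices of $\mathcal E\cap\mathcal I_n$ remain, and there are at most $n$ of them. For each, pass through the intermediate law $P^*_{-\mu_I^+}$. Lemmas A.5 and A.7(3) give

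$$H^2(P^*_{\mu_I^+},P^*_{\mu_I^-})\le Kn^{-11/10}+K(\mu_I^++\mu_I^-)^2/\epsilon^2.$$

Here $\mu_I^++\mu_I^-=2\mu_I(f_{\bar\theta})+D_I^--D_I^+$. By Lemma A.7(2) and (3), the total contribution is at most $K(n^{-1/10}+n^3\delta^4+n^2\delta^2)$. This tends to zero because $\delta=o(1/n)$. $\square$

*Proof of Theorem 3.* Use (A.6) with $s=s_n$, and put $\rho=s^{(\beta_*-1)/2}$. Since

$$r(\nu_r-1)=\frac{r(\beta-1)}{2r\beta+1}<\frac{\beta_*-1}2,$$

we have

$$s^{1/2}\le\rho\le(\delta/s)^r=(s/\ell)^{1/2}. \tag{A.10}$$

Only finitely many indices $I$ occur in the sets $A_z$, and $ns\to\infty$. So $I[S',P]\in\mathcal I_n$ whenever $S'\ge s$ and $P$ lies in the unit square at distance at least $KS'$ from its boundary. Call $x\in S'\mathbb Z$ *interior* if $KS'\le x\le1-KS'$, with this $K$.

*Step 1: The noise.* There are at most $Kn^{2p+4}$ forms $\Lambda$. Each coordinate occurs a bounded number of times in a form, so $\Lambda\{w-\mu(f)\}$ is centered normal with variance at most $K\epsilon^2N$. For large $K_0$, with probability at least $1-Kn^{-2}$,

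$$|w_I-\mu_I(f)|<2C_n\ \text{ for all }I\in\mathcal I_n,\qquad|\Lambda\{w-\mu(f)\}|<K_0C_nN^{1/2}\ \text{ for all }\Lambda.$$

We work on this event. The true $f$ is then accepted. Acceptance is an open condition on $\mu(\tilde f)$, so some member of the dense sequence is accepted as well.

Let $\tilde f$ be any accepted function, with curve $\tilde\theta$ and contrast $\tilde a$. By (6),

$$|\mu_I(f)-\mu_I(\tilde f)|\le6s^{1+\alpha},\qquad I\in\mathcal I_n. \tag{A.11}$$

Put $\Delta=\max_{[0,1]}|\tilde\theta-\theta|$. Since $n^{-2}=o(\delta)$, it suffices to prove $\Delta\le K\delta$. At a point $P$, write $(m,u)$ and $(\tilde m,\tilde u)$ for the parameters of Lemma A.2 for $f$ and $\tilde f$.

*Step 2: A first bound on $\Delta$.* Take a dyadic $S'\in[D's,2D's)$. For an interior $x$, choose $P=(x,y)\in S'\mathbb Z^2$ with $0\le u<1$, and choose $I\in A_{(m,u)}$. As $|\tilde u|\le1/S'$, the errors in Lemma A.2 tend to zero uniformly for both functions. By (A.11),

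$$|\tilde a(P)G_I(\tilde m,\tilde u)|\ge c_0/L-6(D')^{-1-\alpha}-o(1)\ge c_0/(2L)$$

for a large constant $D'$. Lemma A.1 forces $|\tilde u|\le K$. Both curves are Lipschitz, so $\Delta\le K_1s$, where $K_1$ does not depend on $D$.

*Step 3: Slope and contrast.* Difference quotients with step $s^{1/2}$ now give $|\tilde\theta'-\theta'|\le K\rho$ on $[0,1]$.

Repeat the choice of $P$ and $I$ from Step 2 at a dyadic scale $S'\asymp s^{1/2}$. Then $|m-\tilde m|+|u-\tilde u|\le K\rho$. By (A.11) and Lemmas A.1 and A.2,

$$c_0|a(P)-\tilde a(P)|\le K\rho+6(s/S')^{1+\alpha}\le K\rho.$$

By (F2), $|a-\tilde a|\le K\rho$ at every point within $s^{1/2}$ of $\Gamma_\theta$.

*Step 4: Averaging along the curve.* We may assume $\Delta\ge\delta$. Every $x\in[0,1]$ is an endpoint of a subinterval of length $\ell$. On that subinterval, the degree $p$ Taylor polynomial of $\tilde\theta-\theta$ at $x$ is bounded by $\Delta+K\ell^\beta\le K\Delta$. Markov's inequality for polynomials gives $|\tilde\theta'(x)-\theta'(x)|\le K\Delta/\ell$.

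Hence there is a block $\mathcal B$ of $N\ge c\ell/S$ interior points, of diameter at most $\ell$, on which $\tilde\theta-\theta$ has one sign and absolute value at least $\Delta/2$.

Let $q$ be the degree $p$ Taylor polynomial of $\theta$ at $\min\mathcal B$, with coefficients rounded to $n^{-2}\mathbb Z$. On $\mathcal B$ we have $q-\theta=o(s)$ and $q'-\theta'=o(1)$. Thus $\Lambda=\Lambda_{\mathcal B,q}$ is one of our forms, and the parameters $(m_x,u_x)$ at $P_x$ are within $o(1)$ of $z_x$.

Choose $D\ge1$ with $K_1/D\le c_0$ and $D^{1+\alpha}c_0/L\ge4$. Then $(m_x,u_x)$ and $(m_x,\tilde u_x)$ both lie in the square of half-side $2c_0$ about $z_x$. By Lemma A.2, every coefficient of $f$ that occurs in $\Lambda$ has absolute value at least

$$\{c_0/L-o(1)\}S^{1+\alpha}>3C_n.$$

All of them survive thresholding. So (7) applies to both $f$ and $\tilde f$, and

$$|\Lambda\{\mu(\tilde f)-\mu(f)\}|\le2K_0s^{1+\alpha}N^{1/2}. \tag{A.12}$$

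On the other hand, Lemmas A.1 and A.2 and Step 3 give

$$S^{-1-\alpha}\Lambda\{\mu(\tilde f)-\mu(f)\}=\sum_{x\in\mathcal B}a(P_x)\{F_{z_x}(m_x,\tilde u_x)-F_{z_x}(m_x,u_x)\}+O(N\rho).$$

By (5), the summands have a common sign, and each has absolute value at least $L^{-1}\{\Delta/(2S)\}^r$. Comparing with (A.12) and using (A.10),

$$(\Delta/s)^r\le K(N^{-1/2}+\rho)\le K(\delta/s)^r.$$

Therefore $\Delta\le K\delta$. $\square$

*Proof of Theorem 4.* The Hausdorff distance between two graphs is at most their uniform distance. Combine Theorems 1 and 3 with Lemmas A.3 and A.4. $\square$

*Proof of Corollary 1.* The estimate $1\{y>\hat\theta(x)\}$ has squared error at most $\max|\hat\theta-\theta|$. The upper bounds follow from Theorem 3, Lemma A.4 and $\nu_r<3/2$.

For the lower bounds take $s=1/n$, $c_1=1$ and $\zeta\in\{-1,1\}^M$. For neighbors, the indices in (A.8) contribute at most $K\eta^2$ to $H^2$. All other means are $O(1/n)$ by (A.1) and Lemma A.7(3). By Lemma A.5 and (A.9), those indices contribute $o(1)$.

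For small $\eta$, neighboring laws are therefore within $1/2$ in total variation. By Assouad's lemma (Tsybakov 2009, theorem 2.12), every estimate of $\zeta$ makes at least $M/4$ errors in expectation, for some $\zeta$.

The regions $\{|y-x|<b_i(x)\}$ are disjoint and have area $c\eta\ell\delta$. On the $i$th region the image is identically 0 or identically 1, according to $\zeta_i$. Estimate $\zeta_i$ by the constant closer to $\hat f$ in $L^2$ on that region. Each error contributes at least a quarter of the area to the squared loss. Hence $\mathcal M_n\ge cM\ell\delta\ge cn^{-\nu_r}$. $\square$
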